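# A Sharp Gap Threshold for the Enclosing Ellipsoid in Spectral Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral clustering places the nodes of a graph in $\mathbb R^k$ and then groups them. Mizutani's algorithm ELLI groups them around the points where the minimum-volume enclosing ellipsoid touches the embedding. We ask how well-clustered a graph must be for this ellipsoid to touch every cluster. The known guarantee requires the gap $\Upsilon=\lambda_{k+1}/\phi_k(G)$ to exceed the number $n$ of nodes, and it is void for regular graphs. We show that, for weighted regular graphs with many large clusters, the threshold is
$$\Upsilon=\left(\tfrac18+o(1)\right)\sqrt k\,\ln n .$$
The same holds for all weighted graphs if the embedding is scaled by degrees and $n$ is replaced by the ratio of the total volume to the smallest degree. Above the threshold, a version of ELLI recovers all but an $O(1/\Upsilon)$ fraction of each cluster. Below it, a cluster common to all optimal partitions can lie strictly inside the ellipsoid.

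## 1 Introduction

Graph clustering seeks a partition of the nodes into $k$ sets, each of which sends little of its edge weight to the others. Spectral clustering first maps the nodes into $\mathbb R^k$ by the bottom eigenvectors of the normalized Laplacian and then groups the resulting points. Since the work of Peng, Sun and Zanetti [13], its performance has been measured by the gap $\Upsilon=\lambda_{k+1}/\phi_k(G)$. Here $\lambda_{k+1}$ is the $(k+1)$th smallest eigenvalue and $\phi_k(G)$ is the $k$-way conductance.

Mizutani [10] proposed ELLI, which replaces $k$-means in the grouping stage by a convex program. It computes the smallest origin-centered ellipsoid containing the points, takes $k$ points on its boundary as seeds, and attaches every node to a seed. He proved that, above an explicit threshold on $\Upsilon$, the seeds are the nodes of largest degree in the optimal clusters and the output is optimal. That threshold is always at least $4n$. It is infinite if the largest degree in some cluster is attained twice.

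The algorithm is useful under a weaker condition, namely that the ellipsoid supplies a seed for each cluster. This paper determines the gap at which that happens. The usual structure theorems do not settle the matter, because they control the embedding in mean square, while the ellipsoid depends only on extreme points.

### 1.1 Our Contributions

Let $N$ be the total volume divided by the smallest degree. Thus $N=n$ for regular graphs and $N\le n^2$ for unweighted graphs. We use the degree scaling of Shi and Malik [14], which makes no difference for regular graphs.

- We find the threshold. The ellipsoid touches every cluster if $\Upsilon\ge C_0\sqrt k\ln N$ for an absolute constant $C_0$. When $k$ and $\ln N/\ln k$ are large, any constant above $1/8$ suffices (Theorem 1) and no constant below $1/8$ does (Theorem 2).
- We give a structure theorem that holds at every node. The whole embedding lies within $O(\ln N/\Upsilon)$ of a simplex, regardless of the number and sizes of the clusters (Theorem 3).
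- We derive guarantees for ELLI and for column-pivoted QR at a gap logarithmic in the size of the graph (Corollaries 1 and 2). For nearly regular graphs without the degree scaling, we show that the ellipsoid needs a gap linear in $N$ (Proposition 1).

Section 2 fixes the terminology. Section 3 states the results and describes related work. Section 4 proves the upper bounds, Section 5 constructs the examples, and Section 6 lists open questions.

*Notation for vectors and matrices.* For $x\in\mathbb R^k$, we write $x(i)$ for its entries and $|x|_p$ for its $\ell_p$ norm. For a $k\times k$ matrix $A$, $|A|_p$ is the induced norm and $|A|_F$ is the Frobenius norm, so that $|A|_2\le|A|_F\le\sqrt k\,|A|_1$. The unit vectors are $e_1,\dots,e_k$. Implied constants are absolute unless stated otherwise.

## 2 Preliminaries

### 2.1 Graphs and Laplacians

Let $G$ be a connected graph on a set $V$ of $n>k\ge2$ nodes, with symmetric nonnegative weight matrix $W=(w(u,v))$, degrees $d_u$ and degree matrix $D$. Put
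$$\mu(S)=\sum_{u\in S}d_u,\qquad \pi(S)=\frac{\mu(S)}{\mu(V)},\qquad N=\frac{\mu(V)}{\min_u d_u}\ge 3 .$$
Averages, inner products and norms $\|f\|_q$ of functions on $V$ are taken with respect to $\pi$. In particular $\|f\|_\infty\le N^{1/q}\|f\|_q$.

Let $0=\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $I-D^{-1/2}WD^{-1/2}$, and write $\Lambda=\lambda_{k+1}$. Let $p_u\in\mathbb R^k$ list the $u$th entries of its bottom $k$ orthonormal eigenvectors. The *spectral embedding* is $F(u)=p_u/\sqrt{d_u}$.

The operator $\Delta=I-D^{-1}W$ is self-adjoint on $L^2(\pi)$ and has the same eigenvalues. Its bottom $k$ eigenfunctions span the space $\mathcal F$ of linear functions of $F(u)$. Let $\Pi$ be the orthogonal projector onto $\mathcal F$. The matrix $H_t=e^{-t\Delta}$ is the transition matrix of the continuous-time random walk. It preserves $\pi$ and is a contraction on every $L^q$.

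### 2.2 Conductance

Let $\partial S$ be the set of edges leaving $S$. The conductance of $S$ is $\phi(S)=w(\partial S)/\mu(S)$. Let $\phi=\phi_k(G)$ be the minimum of $\max_i\phi(S_i)$ over partitions of $V$ into $k$ nonempty sets. Fix any optimal partition $\{S_1,\dots,S_k\}$, and put
$$\Upsilon=\Lambda/\phi,\qquad \varepsilon=\ln N/\Upsilon .$$
Let $E$ be the orthogonal projector that replaces a function by its average on each $S_i$. We use the following standard facts, whose proof is in the Appendix.

**Lemma 1.**

(a) $\lambda_k\le2\phi$ and $\|E-\Pi\|_{2\to2}\le\sqrt{2/\Upsilon}$.

(b) $\langle 1_{S_i},H_t1_{V\setminus S_i}\rangle\le t\phi\,\pi(S_i)$.

(c) $\langle f,\Delta f\rangle\ge\Lambda\big[\|f\|_2^2-(\|Ef\|_2+\sqrt{2/\Upsilon}\,\|f\|_2)^2\big]$ for every $f$.

These statements hold for any $k$-way partition if $\phi$ denotes its largest conductance and $\Upsilon=\Lambda/\phi$.

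Let $c_i$ be the average of $F$ over $S_i$. If $\Upsilon>2$, then $E$ is injective on $\mathcal F$ by (a), so these centroids form a basis. Define the *centroid coordinates* $x_u\in\mathbb R^k$ by $F(u)=\sum_i x_u(i)c_i$. The average of $x_u$ over $S_i$ is $e_i$, and
$$f(u)=\sum_i x_u(i)\operatorname{avg}_{S_i}f\qquad(f\in\mathcal F).\tag{1}$$
Taking $f=1$ shows that the entries of $x_u$ sum to one.

We call $u$ a *$\zeta$-anchor* of $S_i$ if $|x_u-e_i|_1\le\zeta$. This says that $u$ is embedded near the centroid of $S_i$, which is what a seed requires. We do not ask that $u\in S_i$, since an optimal partition may be free to misplace a node of small degree.

### 2.3 Enclosing Ellipsoid

The origin-centered minimum-volume enclosing ellipsoid (MVEE) of points $y_u$ spanning $\mathbb R^k$ is $\{y:y^\top Xy\le1\}$, where $X\succ0$ maximizes $\det X$ subject to $y_u^\top Xy_u\le1$ for all $u$. A node is *active* if its constraint is tight. The active set is unchanged by invertible linear maps.

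By John's optimality conditions [7], a feasible $X$ is optimal if and only if there are weights $\omega_u\ge0$, supported on active nodes, such that
$$X^{-1}=\sum_u\omega_u\,y_uy_u^\top .\tag{2}$$
Multiplying by $X$ and taking traces gives $\sum_u\omega_u=k$. Unless stated otherwise, "active" refers to the points $F(u)$.

## 3 Algorithm and Analysis Results

### 3.1 Description of the Algorithm

The successive projection algorithm (SPA) repeatedly selects a point farthest from the span of the points already selected. This is the pivoting rule of column-pivoted QR.

**Algorithm 1.**

1. Compute $F(u)$ for every node $u$.
2. Compute the matrix $X$ of the MVEE of these points. Select $k$ active nodes by SPA in the inner product $y^\top Xy'$.
3. Assign each node to a selected node that makes the smallest angle with it in this inner product. Return the resulting sets $T_1,\dots,T_k$.

ELLI [10] is the same procedure with $p_u$ in place of $F(u)$ and the Euclidean inner product in Steps 2 and 3. On regular graphs the two have the same active nodes. As in [10], we assume that the eigenvectors and the ellipsoid are computed exactly.

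### 3.2 Results of Performance Analysis

Theorems 1 and 2 are our main results.

**Theorem 1.** There are absolute constants $C_0,C_1$, and for every $\eta>0$ a constant $k_0$, with the following property. Suppose that one of these conditions holds:

(a) $\Upsilon\ge C_0\sqrt k\,\ln N$;

(b) $k\ge k_0$, $N\ge k^{k_0}$ and $\Upsilon\ge(\frac18+\eta)\sqrt k\,\ln N$.

Then every active node is a $C_1\varepsilon$-anchor of some cluster, and every cluster has an active $C_1\varepsilon$-anchor.

**Theorem 2.** For every $\eta>0$ and every sufficiently large $k$, there are arbitrarily large weighted regular graphs with
$$\Upsilon\ge\left(\tfrac18-\eta\right)\sqrt k\,\ln N$$
in which a cluster common to all optimal partitions contains no active node and has no active $\frac12$-anchor.

The factor $\ln N$ comes from the next theorem. For $a>0$, let $z_u^a$ be the probability vector whose $i$th entry is the probability that the walk started at $u$ is in $S_i$ at time $a\ln N/\Lambda$.

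**Theorem 3.** Suppose that $\Upsilon\ge50\ln N$.

(a) Every node satisfies $|x_u-z^1_u|_1\le7\varepsilon$.

(b) For every $a>1/4$, there is a matrix $B$ such that every node satisfies $|Bx_u-z_u^a|_1\le C_aN^{-c_a}$. The constants $C_a,c_a>0$ depend only on $a$.

These statements explain the constant $1/8$. By part (b), the embedding essentially fits in a simplex, and by Lemma 1(b) each barycentric coordinate reaches about $1-\varepsilon/4$. We will see that the ellipsoid tolerates a deficit of $2/\sqrt k$ at the vertices.

**Corollary 1.** Under either condition of Theorem 1, with $C_0$ and $k_0$ large enough, the output of Algorithm 1 can be numbered so that
$$\mu(S_i\setminus T_i)=O(1/\Upsilon)\,\mu(S_i)\qquad(i=1,\dots,k).$$
If $G$ is regular and the cluster sizes differ by a factor of at most $\kappa$, the same holds for ELLI, with constants depending on $\kappa$.

In particular, the output is exactly optimal if $\Upsilon$ also exceeds a constant times $\max_i\max_{u\in S_i}\mu(S_i)/d_u$. The threshold in [10] is at least $4k$ times this maximum.

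**Corollary 2.** Let $G$ be regular, with cluster sizes differing by a factor of at most $\kappa$. If $\Upsilon\ge C_\kappa\sqrt k\ln n$, then SPA applied to all the points $p_u$ selects one $O_\kappa(\varepsilon)$-anchor of each cluster.

The degree scaling in Theorem 1 cannot be dropped.

**Proposition 1.** For every sufficiently large $k$, there are arbitrarily large graphs with all degrees in $[1,1+7/\sqrt k]$ and $\Upsilon\ge N/(11k^{3/2})$ in which a cluster common to all optimal partitions lies in the interior of the MVEE of the points $p_u$.

### 3.3 Related Work

Peng et al. [13] analyzed spectral clustering with $k$-means for $\Upsilon=\Omega(k^3)$, and their result was improved in [8, 11]. Macgregor and Sun [9] showed that a constant gap suffices for almost balanced clusters, with total misclassified volume $O(\mu(V)/\Upsilon)$. Sinop [15] gave a different rounding algorithm that works at a constant gap without a balance assumption. Theorem 2 shows that the ellipsoid admits no such guarantee.

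For methods that select extreme points, the earlier bounds we know depend at least linearly on $n$. Besides [10], Damle, Minden and Ying [2] showed that column-pivoted QR selects one node from each cluster if the spectral projector is within $2^{-k}/\sqrt n$ of the cluster projector. Lemma 1(a) supplies this for $\Upsilon>2\cdot4^kn$. They pointed out that row-wise bounds would give stronger results, and [10] asks about using SPA in place of the ellipsoid. Theorem 3 and Corollary 2 address these points for approximate recovery.

The simplex shape of spectral embeddings underlies the method of Deuflhard and Weber [3]. Gaveau and Schulman [4] identified barycentric coordinates with transition probabilities. They assumed that the extreme points are separated and that the remaining modes are uniformly small, and their errors grow with $k$. Theorem 3(a) is a form of their observation that needs only $\Upsilon$. Part (b) rests on an $L^q$ decay estimate, Lemma 3. For $k=1$, estimates of this kind were studied by Cattiaux, Guillin and Roberto [1].

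The MVEE of a noisy simplex was studied for nonnegative matrix factorization by Mizutani [12] and by Gillis and Vavasis [6]; see also [5]. The comparison of trace and determinant in Section 4.2 follows [6]. We apply it in a basis of maximal determinant, as in Auerbach's lemma.

## 4 Analysis of the Algorithm

### 4.1 Step 1

We prove Theorem 3 after two lemmas.

**Lemma 2.** If $\Upsilon\ge50\ln N$, then $\|\Pi\|_{\infty\to\infty}\le3$.

*Proof.* Let $t=3\ln N/\Lambda$ and $R=H_t\Pi$. By self-adjointness,
$$\|H_t-R\|_{1\to1}=\|H_t-R\|_{\infty\to\infty}\le\sqrt N e^{-\Lambda t}=N^{-5/2}<0.08 .$$
Hence $\|R\|_{1\to1}\le1.1$. Lemma 1(b) gives $\|H_t1_{S_i}-1_{S_i}\|_1\le2t\phi\,\pi(S_i)\le0.12\,\pi(S_i)$. Therefore $\|Rg-g\|_1\le0.2\|g\|_1$ for every $g$ in the range of $E$.

It follows that $R$ is injective on that range, and so maps it onto $\mathcal F$. For $f=Rg\in\mathcal F$,
$$\|Rf-f\|_1=\|R(Rg-g)\|_1\le0.22\|g\|_1\le\tfrac12\|f\|_1 .$$
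Taking $f=\Pi h$ for an arbitrary $h$, we get $\|\Pi h\|_1\le2\|Rh\|_1\le3\|h\|_1$. Duality completes the proof. ∎

**Lemma 3.** Let $q>2$ and $0<\gamma<4(q-1)/q^2$. There are $C$ and $\Upsilon_0$, depending only on $q$ and $\gamma$, such that $\Upsilon\ge\Upsilon_0$ implies
$$\|H_tr\|_q\le Ce^{-\gamma\Lambda t}\|r\|_q\qquad\text{for all } r\perp\mathcal F,\ t\ge0 .$$

*Proof.* Divide $\Delta$ by $\Lambda$, so that Lemma 1 holds with $\Lambda=1$ and $\phi=1/\Upsilon$. We first show that, for every function $g$ and every $s>0$,
$$\big\|\,E|H_sg-Eg|\,\big\|_q\le\beta\|g\|_q,\qquad 
\beta=e^{-s}+\frac{2s}\Upsilon+\sqrt{\frac2\Upsilon}+\Big(\frac s\Upsilon\Big)^{1-1/q}.\tag{3}$$
On $S_i$ we have
$$H_sg-Eg=(H_s-E)(1_{S_i}g)+H_s(1_{V\setminus S_i}\,g).$$
The average over $S_i$ of the absolute value of the first term is at most
$$\|H_s-E\|_{2\to2}\,(\operatorname{avg}_{S_i}g^2)^{1/2}\le\big(e^{-s}+2s/\Upsilon+\sqrt{2/\Upsilon}\big)(\operatorname{avg}_{S_i}|g|^q)^{1/q},$$
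by Lemma 1(a). For the second term, Hölder's inequality and Lemma 1(b) give the bound $(s/\Upsilon)^{1-1/q}(\operatorname{avg}_{S_i}H_s|g|^q)^{1/q}$. Both $E$ and $H_s$ preserve $\pi$, so taking $L^q$ norms proves (3).

Let $r\ne0$. Since $\gamma<1$, the function $e^{\gamma t}\|H_tr\|_q$ tends to zero and attains its maximum at some $t^*$. It suffices to show that $t^*\le s$ for a constant $s=s(q,\gamma)$, since we may then take $C=e^{\gamma s}$.

Suppose that $t^*>s$. Put $h=H_{t^*}r$ and $g=H_{t^*-s}r$, and scale so that $\|h\|_q=1$. By maximality, $\|g\|_q\le e^{\gamma s}$ and $\|H_sh\|_q\le e^{-\gamma s}$. Pointwise,
$$E|h|\le2E|h-Eg|+|Eh|\le2E|H_sg-Eg|+E|H_sh-Eh|+|EH_sh| .$$
By (3),
$$\big\|\,E|h|\,\big\|_q\le\sigma:=3\beta e^{\gamma s}+e^{-\gamma s}.$$
Choosing first $s$ and then $\Upsilon_0$ makes $\sigma<1$ as small as we wish.

Let $\psi=|h|^{q/2}$, so that $\|\psi\|_2=1$. By Markov's inequality, the set where $|h|>\sigma^{-1/2}E|h|$ occupies at most a $\sigma^{1/2}$ fraction of each cluster. Split $\psi$ along this set and apply the Cauchy–Schwarz inequality to the part on it. This gives
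$$\|E\psi\|_2\le\sigma^{1/4}+(\sigma^{-1/2}\sigma)^{q/2}\le2\sigma^{1/4}.$$

We now use the Stroock–Varopoulos inequality
$$(a-b)(|a|^{q-2}a-|b|^{q-2}b)\ge\frac{4(q-1)}{q^2}\big(|a|^{q/2}-|b|^{q/2}\big)^2,$$
which follows from the Cauchy–Schwarz inequality for $\int_b^a|t|^{q/2-1}dt$. The derivative of $e^{q\gamma t}\|H_tr\|_q^q$ vanishes at $t^*$. Applying the inequality on each edge, and then Lemma 1(c), we obtain
$$\gamma=\langle|h|^{q-2}h,\Delta h\rangle\ge\frac{4(q-1)}{q^2}\langle\psi,\Delta\psi\rangle\ge\frac{4(q-1)}{q^2}\Big[1-\big(2\sigma^{1/4}+\sqrt{2/\Upsilon}\big)^2\Big].$$
This is a contradiction when $\sigma$ is small and $\Upsilon_0$ is large. ∎

*Proof of Theorem 3.* Let $t=a\ln N/\Lambda$, so that $z_u^a(i)=H_t1_{S_i}(u)$. By (1), there is a matrix $B$ with $(Bx_u)(i)=H_t\Pi1_{S_i}(u)$. We have
$$\delta:=\max_u|Bx_u-z_u^a|_1=\max_g\|H_t(I-\Pi)g\|_\infty ,$$
where $g$ ranges over the functions $\sum_i\pm1_{S_i}$. Lemma 1(b), followed by averaging $Bx_u$ over each cluster, gives
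$$\operatorname{avg}_{u\in S_i}z_u^a(i)\ge1-a\varepsilon,\qquad |B-I|_1\le2a\varepsilon+\delta .\tag{4}$$

(a) Each $g$ as above has $\|\Delta g\|_1\le2\phi$, so $\|(I-\Pi)g\|_2\le\|\Delta g\|_2/\Lambda\le2\sqrt N/\Upsilon$. For $a=1$, this yields $\delta\le2/\Upsilon\le2\varepsilon$ and $|B-I|_1\le4\varepsilon$. As $\varepsilon\le1/50$,
$$|x_u-z^1_u|_1\le|B^{-1}-I|_1|Bx_u|_1+\delta\le\frac{4\varepsilon(1+2\varepsilon)}{1-4\varepsilon}+2\varepsilon\le7\varepsilon .$$

(b) Since $a>1/4$, we can choose $q>2$ and $\gamma<4(q-1)/q^2$ with $c_a:=a\gamma-1/q>0$. If $\Upsilon\ge\Upsilon_0$, Lemmas 2 and 3 give
$$\delta\le N^{1/q}\cdot CN^{-a\gamma}\cdot4=4CN^{-c_a}.$$
Otherwise $N\le e^{\Upsilon_0/50}$, and the bound $\delta\le4$ from Lemma 2 suffices after enlarging $C_a$. ∎

### 4.2 Step 2

In this subsection we assume that $\varepsilon\le8/\sqrt k$ and that $\varepsilon$ is below a sufficiently small absolute constant. Either condition of Theorem 1 ensures this. By Theorem 3(a), $|x_u|_1\le1+7\varepsilon$ for every node. We first change coordinates so that no entry exceeds one.

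**Lemma 4.** There is a matrix $M$ with $|M-I|_1=O(\varepsilon)$ such that the points $y_u=M^{-1}x_u$ include $e_1,\dots,e_k$ and satisfy $|y_u|_2^2\le1+O(\varepsilon^2)$.

*Proof.* Let $\beta=7\varepsilon$ and $V_i=\{u:|x_u-e_i|_1\le1/10\}$. Some $v_i\in S_i$ has $x_{v_i}(i)\ge1$. It satisfies $|x_{v_i}-e_i|_1\le\beta$, so $v_i\in V_i$.

Choose $u_i\in V_i$ so that $M=[x_{u_1},\dots,x_{u_k}]$ has the largest absolute determinant. Write $M=I+R$ and $\sigma=|R|_1\le1/10$. By Cramer's rule, $y_u(i)\le1$ for $u\in V_i$.

Take $i$ with $|Re_i|_1=\sigma$. If $R_{ii}\ge0$, then $1+\sigma=|x_{u_i}|_1$, so $\sigma\le\beta$. Otherwise $1+\sigma+2R_{ii}=|x_{u_i}|_1\le1+\beta$, and the Neumann series gives
$$1\ge y_{v_i}(i)\ge1-R_{ii}-\frac{\sigma^2+\beta}{1-\sigma}\ge1+\frac{\sigma-\beta}2-\frac{\sigma+10\beta}9 .$$
In both cases $\sigma\le5\beta$.

Hence $|y_u-x_u|_1=O(\varepsilon)$ and $|y_u|_1\le1+b$ with $b=O(\varepsilon)$. If $y_u(i)>1$, then $|y_u-e_i|_1\le b$ and so $u\in V_i$, which is impossible. The negative entries of $y_u$ have size $O(\varepsilon)$ by Theorem 3(a). Thus $|y_u|_\infty\le1$. Together with $|y_u|_1\le1+b$, this gives $|y_u|_2^2\le1+b^2$. ∎

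Let $X$ now be the matrix of the MVEE of the points $y_u$, and write $|y|_X^2=y^\top Xy$. We will use the identity
$$|z|_X^2=\sum_iz(i)|e_i|_X^2-\sum_{i<j}z(i)z(j)|e_i-e_j|_X^2,\tag{5}$$
which holds for every probability vector $z$ and every quadratic form.

**Lemma 5.** We have $X_{ii}\le1$ for all $i$, and $|X|_2$, $|X^{-1}|_2$ and $|X-I|_F$ are all $O(1)$. Every active node $u$ satisfies $|y_u-e_i|_1=O(\varepsilon)$ for some $i$.

*Proof.* The ellipsoid contains each $e_i$, so $X_{ii}\le1$. Comparison with the ball supplied by Lemma 4 gives $\ln\det X\ge-O(k\varepsilon^2)$. The eigenvalues $\xi_j$ of $X$ therefore satisfy
$$\sum_j(\xi_j-1-\ln\xi_j)=\operatorname{tr}X-k-\ln\det X=O(1).$$
Each term is nonnegative, so all $\xi_j$ lie in a fixed compact subinterval of $(0,\infty)$. On that interval each term is at least a constant times $(\xi_j-1)^2$. This proves the norm bounds.

Let $u$ be active and $z=z^1_u$. Since $|y_u-z|_1=O(\varepsilon)$, (5) gives
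$$1-O(\varepsilon)\le|z|_X^2\le1-(1-|z|_2^2)\min_j\xi_j .$$
Hence $\max_iz(i)\ge|z|_2^2\ge1-O(\varepsilon)$. ∎

We call this index $i$ the *type* of $u$. An active node of type $i$ is an $O(\varepsilon)$-anchor of $S_i$.

*Proof of Theorem 1.* It remains to show that every type occurs. Take weights as in (2), and let $\Omega_i$ be the total weight of type $i$. Then $\sum_i\Omega_i=k$. Also $\Omega_i=O(1)$, because $(X^{-1})_{ii}\ge(1-O(\varepsilon))\Omega_i$.

Suppose that type $j$ does not occur. Let $[b_i-r_i,b_i+r_i]$ be the smallest interval containing $y_u(j)$ for all active $u$ of type $i$. Put $b_i=r_i=0$ for types that do not occur. All these numbers are $O(\varepsilon)$.

Let $\ell=e_j-\sum_ib_ie_i$. For $u$ of type $i$, we have $\ell^\top y_u=y_u(j)-b_i+O(\varepsilon^2)$. By the Cauchy–Schwarz inequality and (2),
$$1=(\ell^\top e_j)^2\le X_{jj}\,\ell^\top X^{-1}\ell\le\sum_i\Omega_i\big(r_i+O(\varepsilon^2)\big)^2 .\tag{6}$$
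The right side is $O(k\varepsilon^2)$. Under condition (a), this is a contradiction for large $C_0$.

Now assume (b). We may take $\eta\le1$. Let $a=\frac14+\eta$ and $z_u=z_u^a$. For large $k_0$, Theorem 3(b), (4) and Lemma 4 give
$$|BMy_u-z_u|_1\le1/k,\qquad|BM-I|_1=O(k^{-1/2}).$$
Consequently, whenever $|y_u-y_v|_1=O(k^{-1/2})$,
$$|(z_u-z_v)-(y_u-y_v)|_1=O(1/k).\tag{7}$$

Call $i$ *good* if $|(X-I)e_i|_2\le k^{-1/4}$. Since $|X-I|_F=O(1)$, only $O(\sqrt k)$ indices are not good. They contribute $O(k^{-1/2})$ to (6).

Let $u$ be active of a good type $i$. By (4), some node $v$ has $z_v(i)\ge1-a\varepsilon$, and hence $|y_v-e_i|_1=O(k^{-1/2})$. As $|y_v|_X\le1=|y_u|_X$, we have $(Xy_u)^\top(y_u-y_v)\ge0$. Moreover $|Xy_u-e_i|_2=O(k^{-1/4})$. It follows that $y_u(i)\ge y_v(i)-O(k^{-3/4})$, and (7) gives
$$z_u(i)\ge1-a\varepsilon-O(k^{-3/4}).$$
Since $z_u$ is a probability vector, $0\le z_u(j)\le a\varepsilon+O(k^{-3/4})$. Applying (7) to two active nodes of type $i$ gives $2r_i\le a\varepsilon+O(k^{-3/4})$. Thus (6) implies
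$$1\le\frac{ka^2\varepsilon^2}4+O(k^{-1/4})\le\Big(\frac{1+4\eta}{1+8\eta}\Big)^2+O(k^{-1/4}),$$
which is false for large $k_0$. ∎

### 4.3 Step 3 and Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* Let $Y$ be the matrix, in centroid coordinates, of the inner product used by the algorithm. For Algorithm 1, $Y=M^{-\top}XM^{-1}$. Its condition number is $O(1)$ by Lemma 5 and the bound $|M^{\pm1}|_2\le1+O(\varepsilon\sqrt k)$. For ELLI on a regular graph, $x^\top Yx$ is proportional to $\|\Pi g\|_2^2$, where $g=\sum_ix(i)1_{S_i}/\pi(S_i)$. Its condition number is at most $2\kappa$ by Lemma 1(a). In both cases, scale $Y$ so that its smallest eigenvalue is one.

Suppose that the nodes selected so far by SPA have distinct types. An active node of a used type is within $O(\varepsilon)$ of their span. For an active node of an unused type, Theorem 1 lets us extend it and the selected nodes to $k$ active nodes of distinct types. Their vectors $x_u$ form a matrix $A$ with $|A-I|_1=O(\varepsilon)$. Hence $|A^{-1}|_2\le1+O(\varepsilon\sqrt k)=O(1)$, and the node is at distance $\Omega(1)$ from the span. SPA therefore selects one node of each type.

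The $Y$-angles between distinct unit vectors $e_i$ are bounded below. Hence there is a constant $c>0$ such that Step 3 puts $v$ in $T_i$ whenever $|x_v-e_i|_2\le c$. By Markov's inequality, it suffices to prove that
$$\operatorname{avg}_{v\in S_i}|x_v-e_i|_2^2=O(1/\Upsilon).\tag{8}$$

Regard $x$ as a vector-valued function on $V$. When $\Delta x$ is averaged over a cluster, the internal edges cancel, so $|\operatorname{avg}_{S_j}\Delta x|_1\le3\phi$. The coordinates of $\Delta x$ lie in $\mathcal F$, so (1) gives $|\Delta x(v)|_1\le4\phi$ for every $v$.

Let $g=1_{S_i}(x-e_i)$. Then $Eg=0$ and $|g(v)|_1\le3$. On $S_i$, the difference $\Delta g-\Delta x$ comes only from edges leaving $S_i$, and its average $\ell_1$ norm is at most $3\phi$. Summing Lemma 1(c) over the coordinates, we get
$$\Lambda(1-2/\Upsilon)\|g\|_2^2\le\langle g,\Delta g\rangle\le21\phi\,\pi(S_i).$$
This proves (8). ∎

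*Proof of Corollary 2.* As above, $I\preceq Y\preceq2\kappa I$. Put $\zeta=C'\varepsilon$, with $C'=C'(\kappa)$ chosen below, and take $C_\kappa$ so large that $\zeta\sqrt{2\kappa k}\le1/4$. Suppose that the nodes selected so far are $\zeta$-anchors of distinct clusters, indexed by a set $J$ with $|J|<k$. Let $|x|_*$ be the $Y$-distance from $x$ to their span.

Their vectors and the $e_j$ with $j\notin J$ form a matrix $A$ with $|A-I|_2\le1/2$. Hence $|x|_*\ge|x|_2/2$ for $x$ supported outside $J$. Thus $r=\max_j|e_j|_*$ lies in $[1/2,\sqrt{2\kappa}]$, and $|e_j|_*\le\sqrt{2\kappa}\,\zeta\le r/2$ for $j\in J$.

The next selected node $u$ has $|x_u|_*\ge r$, because each $e_j$ is an average of the points. For $z=z_u^1$, Theorem 3(a) and (5) give
$$(1-14\varepsilon)r^2\le|z|_*^2\le r^2-\frac34r^2\sum_{j\in J}z(j)-\frac12\sum_{i<j,\ i,j\notin J}z(i)z(j).$$
Both sums are therefore $O_\kappa(\varepsilon)$, so $z(i)\ge1-O_\kappa(\varepsilon)$ for some $i\notin J$. Hence $u$ is an $O_\kappa(\varepsilon)$-anchor of $S_i$, with a constant that does not depend on $C'$. Taking $C'$ to be this constant completes the induction. ∎

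## 5 Graphs on Which the Ellipsoid Misses a Cluster

### 5.1 Construction

Our examples split each of $k-1$ vertices of the simplex into two points, all in the same direction. The ellipsoid then stretches past the remaining vertex. Write $\bar e=\frac1{k-1}\sum_{i<k}e_i$.

**Lemma 6.** Let $k\ge3$, $\rho>0$, $\theta\in\mathbb R$ and $t_i=e_i+\rho(e_k-\theta\bar e)$. The MVEE of the points $e_i,t_i$ $(i<k)$ has all of them on its boundary and has $\bar e$ in its interior. It has $e_k$ in its interior if $\theta^2+(2/\rho-\theta)^2<k$.

*Proof.* Write $x=\alpha\bar e+\beta(e_k-\theta\bar e)+z$, where $z(k)=0$ and $\sum_iz(i)=0$. Use the linear coordinates $(\alpha,\ 2\beta/\rho-\alpha,\ \sqrt{k-1}\,z)$. The given points become $(1,\pm1,\sqrt{k-1}(e_i-\bar e))$. They have squared length $k$, and the average of their outer products is the identity. By (2), their MVEE is the ball of radius $\sqrt k$. The points $\bar e$ and $e_k$ become $(1,-1,0)$ and $(\theta,2/\rho-\theta,0)$. ∎

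We build the graph from blocks of nodes. The total weight between two blocks is spread evenly over pairs of their nodes. Equal weights are then put on the pairs inside each block to bring it to a prescribed volume.

There are $k$ *cores* $K_1,\dots,K_k$, each with $m_0$ nodes and volume $m_0$. For each $i<k$ there is a *tail*, which is a path of $L$ blocks with volumes $m_1,\dots,m_L$. For $l\ge2$, blocks $l-1$ and $l$ are joined with weight $w_l$. The first block of tail $i$ is joined to $K_j$ with weight $w_1\nu_i(j)$, where
$$\nu_i=(1-s)e_i+se_k,\qquad0<s<1 .$$

Put $w_{L+1}=0$. Suppose that $\lambda>0$ and $1=\psi_0<\psi_1<\dots<\psi_L$ satisfy
$$w_l(\psi_l-\psi_{l-1})+w_{l+1}(\psi_l-\psi_{l+1})=\lambda m_l\psi_l\qquad(1\le l\le L).\tag{9}$$
Define
$$M_j=m_0+\frac{w_1(\psi_1-1)}\lambda\sum_{i<k}\nu_i(j),\qquad\bar x(j)=\frac{M_j}{M_1+\dots+M_k}.$$
By symmetry, $\bar x$ lies on the segment from $\bar e$ to $e_k$. Join distinct cores with the symmetric weights
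$$w(K_j,K_{j'})=\lambda M_j\bar x(j')-w_1\psi_1\sum_{i<k}\nu_i(j)\nu_i(j').\tag{10}$$
Finally, let $\Lambda_0\in(0,1]$ satisfy
$$\sum_{l=1}^Lw_l(g_l-g_{l-1})^2\ge\Lambda_0\sum_{l=1}^Lm_lg_l^2\qquad\text{whenever }g_0=0.\tag{11}$$
In the next two lemmas we assume that the weights (10) are positive, the prescribed volumes can be reached, and $\lambda<\Lambda_0$.

**Lemma 7.** We have $\lambda_{k+1}\ge\Lambda_0$. Up to an invertible linear map, $F$ sends $K_j$ to $e_j$ and sends block $l$ of tail $i$ to $\bar x+\psi_l(\nu_i-\bar x)$.

*Proof.* A function supported on one block and summing to zero is an eigenfunction with eigenvalue at least one. A function that is constant on blocks and vanishes on the cores has Rayleigh quotient at least $\Lambda_0$, by (11). These two kinds span a subspace of codimension $k$, so $\lambda_{k+1}\ge\Lambda_0$.

Let $g\in\mathbb R^k$ satisfy $\bar x^\top g=0$. Define $f=g(j)$ on $K_j$, and $f=\psi_l\,\nu_i^\top g$ on block $l$ of tail $i$. By (9), $\Delta f=\lambda f$ on the tails. On $K_j$,
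$$\begin{aligned}m_0\Delta f&=\lambda M_jg(j)-w_1\psi_1\sum_{i<k}\nu_i(j)\big(g(j)-\nu_i^\top g\big)+w_1\sum_{i<k}\nu_i(j)\big(g(j)-\psi_1\nu_i^\top g\big)\\&=\lambda m_0\,g(j).\end{aligned}$$
Since $\lambda<\Lambda_0$, these functions and the constants span $\mathcal F$. The basis of $\mathcal F$ whose values on the cores are the unit vectors gives the stated coordinates. ∎

Let $S_k=K_k$, and for $i<k$ let $S_i$ consist of $K_i$ and tail $i$. Put $\phi^*=\max_j\phi(S_j)$. By (10),
$$\phi^*\le\big(\lambda\max_jM_j+ksw_1\big)/m_0 .\tag{12}$$

**Lemma 8.** Suppose that $\phi^*\le\Lambda_0/100$ and that every node sends at most a $\Lambda_0/16$ fraction of its degree out of its set $S_j$. Then $\{S_1,\dots,S_k\}$ is optimal, and $S_k$ belongs to every optimal partition.

*Proof.* For $A\subseteq V$, let $U$ be the union of the $S_j$ with $\mu(A\cap S_j)>\mu(S_j)/2$, and let $Z=A\triangle U$. Then $\|E1_Z\|_2^2\le\frac12\|1_Z\|_2^2$, so Lemma 1(c) gives $w(\partial Z)\ge\Lambda_0\mu(Z)/4$. Also $w(\partial U\cap\partial Z)\le\Lambda_0\mu(Z)/16$. Since $\partial A=\partial U\triangle\partial Z$,
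$$w(\partial A)\ge w(\partial U)+\Lambda_0\mu(Z)/8,\qquad\mu(A)\le\mu(U)+\mu(Z).\tag{13}$$

Let $\{A_1,\dots,A_k\}$ be optimal, so that $\phi(A_j)\le\phi^*<\Lambda_0/8$. By (13), the corresponding sets $U_j$ are nonempty. They are disjoint, so we may number them with $U_j=S_j$. Then (13) gives $\phi(A_j)\ge\phi(S_j)$, with strict inequality unless $A_j=S_j$.

Hence $\phi_k(G)=\phi^*$, and $A_j=S_j$ whenever $\phi(S_j)=\phi^*$. By symmetry, this applies to $j=k$ or to all $j<k$. In either case $A_k=S_k$. ∎

### 5.2 Proofs of Theorem 2 and Proposition 1

*Proof of Theorem 2.* Fix $b>1$, and then fix $k$ large in terms of $b$. Asymptotic notation in this proof refers to $L\to\infty$, with constants depending on $b$ and $k$. Take
$$m_0=\lceil L^2b^L\rceil,\qquad m_l=\lfloor2b^{L-l}\rfloor,\qquad w_l=\tfrac12b^{L-l}\qquad(1\le l\le L).$$
Give each block as many nodes as its volume, so that all degrees are one. Then $\ln N\sim L\ln b$.

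If $g_0=0$, then $\sum_lw_lg_{l-1}^2\le b^{-1}\sum_lw_lg_l^2$. The triangle inequality and $m_l\le4w_l$ give (11) with $\Lambda_0=(1-b^{-1/2})^2/4$.

Summing (9) from the end of the tail shows that it is equivalent to $\psi=1+\lambda\Gamma\psi$, where
$$(\Gamma g)_l=\sum_{j=1}^l\frac1{w_j}\sum_{i=j}^Lm_ig_i .$$
The matrix $\Gamma$ is nonnegative, and its largest row sum is $h=(\Gamma1)_L\sim4bL/(b-1)$. Choose $\lambda=2/(h\sqrt k)$. The series $\psi=\sum_{j\ge0}(\lambda\Gamma)^j1$ then gives a strictly increasing solution with
$$1+\frac2{\sqrt k}\le\psi_L\le\Big(1-\frac2{\sqrt k}\Big)^{-1}.$$
Set $s=1-1/\psi_L$. Then $s\le2/\sqrt k\le\Lambda_0/16$.

We have $\lambda=\Theta(1/L)$, $w_1=o(\lambda m_0)$ and $M_j\sim m_0$. So the weights (10) are positive for large $L$, and the total weight leaving a core is $o(m_0)$. The tail volumes can be reached because $m_l\ge2$ and $w_l+w_{l+1}\le m_l$. By (12), $\phi^*\le(1+o(1))\lambda$. Thus Lemmas 7 and 8 apply, and
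$$\Upsilon\ge(1-o(1))\frac{\Lambda_0h\sqrt k}2=(1-o(1))\,\frac{\sqrt b-1}{2(\sqrt b+1)\ln b}\,\sqrt k\,\ln N .$$
The last fraction tends to $1/8$ as $b\to1$. We choose $b$ so that it exceeds $1/8-\eta$.

By Lemma 7, the last block of tail $i$ is embedded at
$$t_i=e_i+\rho(e_k-\bar e),\qquad\rho=(\psi_L-1)(1-\bar x(k)).$$
Since $\bar x(k)\to1/k$, we have $4<2/\rho\le\sqrt k+\frac12$ for large $k$ and $L$. Hence $1+(2/\rho-1)^2<k$. By Lemma 6 with $\theta=1$, the points $e_k$ and $\bar e$ lie in the interior of the MVEE of the $e_i$ and $t_i$ $(i<k)$. So does $\bar x$. Every other block of tail $i$ lies strictly between $\bar x$ and $t_i$.

This ellipsoid is therefore the MVEE of the whole embedding. Its active points are exactly the $e_i$ and $t_i$ with $i<k$, so no node of $S_k$ is active.

Finally, let $f\in\mathcal F$ be the $k$th coordinate in Lemma 7. It takes values in $[0,1]$, equals one on $S_k$, and is at most $\rho<1/2$ at active nodes. For any optimal partition and any active $u$, (1) gives $|x_u-e_k|_1\ge1-f(u)>1/2$. ∎

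*Remark.* On these graphs, ELLI can merge two cores. The Euclidean inner product is proportional to $I+o(1)$ in the coordinates of Lemma 7. Also $t_i^\top t_j=\delta_{ij}+\beta$ with $\beta=\rho(k\rho-2)/(k-1)>0$, so the first two points selected by SPA are of the form $t_i$. As $t_i-e_i$ does not depend on $i$, at most one index is selected twice. Hence some selected $t_i$ is the only seed with its index, and it receives $K_i$. The nodes of $K_k$ are tied among the selected points $t_j$, and the tie may be resolved in favor of $t_i$.

*Proof of Proposition 1.* Fix a large $k$ and let $m_0\to\infty$. Let each tail be a single node, and take
$$s=\frac3{\sqrt k},\qquad\lambda=\frac{4\sqrt k}{m_0},\qquad m_1=w_1=\Big(\frac{1-\lambda}{1-s}\Big)^2,\qquad\psi_1=\frac1{1-\lambda},\qquad\Lambda_0=1 .$$
Then (9) and (11) hold, and all degrees lie in $[1,1+7/\sqrt k]$. In (10), the first term tends to $4/\sqrt k$ and the second is at most $s/(1-s)$, so the weights are positive. By (12), $\phi^*\le10\sqrt k/m_0$. Lemmas 7 and 8 apply, and $N\sim km_0$ gives $\Upsilon\ge N/(11k^{3/2})$.

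In the coordinates of Lemma 7, the points $p_u=\sqrt{d_u}F(u)$ are $e_1,\dots,e_k$ and
$$\sqrt{m_1}\,\psi_1(\nu_i-\lambda\bar x)=e_i+\frac{se_k-\lambda\bar x}{1-s}\qquad(i<k).$$
These have the form in Lemma 6, with $\theta\to0$ and $\rho\to s/(1-s)>3/\sqrt k$. Hence $e_k$ is an interior point of the MVEE. ∎

## 6 Discussion and Future Research

The two factors in the threshold have separate causes. The factor $\ln N$ measures how long a walk can take to reach a cluster from a small set of nodes. The factor $\sqrt k$ arises because small displacements in many clusters add up in the ellipsoid. We have not optimized $C_0$, $C_1$ or $k_0$, and the values given by our proofs are very large. The following questions remain open.

- The examples in Theorem 2 are weighted. Is $1/8$ also the constant for unweighted regular graphs?
- The sharp constant concerns large $k$ and large $\ln N/\ln k$. What is the threshold when either quantity is small?
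- Our lower bound concerns the ellipsoid. Can the factor $\sqrt k$ in Corollary 2 be reduced for SPA?

## Appendix: Proof of Lemma 1

For $g=\sum_ia_i1_{S_i}$, the inequality $(a_i-a_j)^2\le2a_i^2+2a_j^2$ gives
$$\langle g,\Delta g\rangle\le\frac2{\mu(V)}\sum_ia_i^2\,w(\partial S_i)\le2\phi\|g\|_2^2 .$$
Thus $\lambda_k\le2\phi$ and $\|(I-\Pi)E\|_{2\to2}\le\sqrt{2/\Upsilon}$. For orthogonal projectors of equal rank, the last norm equals $\|E-\Pi\|_{2\to2}$. This proves (a).

For (b), the left side equals $\langle1_{S_i},(I-H_t)1_{S_i}\rangle$, which is at most $t\langle1_{S_i},\Delta1_{S_i}\rangle\le t\phi\,\pi(S_i)$.

Part (c) follows from (a) and $\langle f,\Delta f\rangle\ge\Lambda(\|f\|_2^2-\|\Pi f\|_2^2)$. Optimality of the partition was not used. ∎

## References

1. P. Cattiaux, A. Guillin and C. Roberto. Poincaré inequality and the $L^p$ convergence of semi-groups. *Electron. Commun. Probab.* 15, 2010.
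2. A. Damle, V. Minden and L. Ying. Robust and efficient multi-way spectral clustering. arXiv:1609.08251.
3. P. Deuflhard and M. Weber. Robust Perron cluster analysis in conformation dynamics. *Linear Algebra Appl.* 398, 2005.
4. B. Gaveau and L. S. Schulman. Multiple phases in stochastic dynamics: geometry and probabilities. arXiv:cond-mat/0604159.
5. N. Gillis and W.-K. Ma. Enhancing pure-pixel identification performance via preconditioning. arXiv:1406.5286.
6. N. Gillis and S. A. Vavasis. Semidefinite programming based preconditioning for more robust near-separable nonnegative matrix factorization. arXiv:1310.2273.
7. F. John. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant on his 60th Birthday*, 1948.
8. P. Kolev and K. Mehlhorn. Approximate spectral clustering: efficiency and guarantees. arXiv:1509.09188.
9. P. Macgregor and H. Sun. A tighter analysis of spectral clustering, and beyond. ICML 2022. arXiv:2208.01724.
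10. T. Mizutani. Convex programming based spectral clustering. arXiv:1805.04246.
11. T. Mizutani. Improved analysis of spectral algorithm for clustering. arXiv:1912.02997.
12. T. Mizutani. Ellipsoidal rounding for nonnegative matrix factorization under noisy separability. arXiv:1309.5701.
13. R. Peng, H. Sun and L. Zanetti. Partitioning well-clustered graphs: spectral clustering works! *SIAM J. Comput.* 46, 2017.
14. J. Shi and J. Malik. Normalized cuts and image segmentation. *IEEE Trans. Pattern Anal. Mach. Intell.* 22, 2000.
15. A. K. Sinop. How to round subspaces: a new spectral clustering algorithm. SODA 2016.
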